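# Counting the Stable Outputs of Kurtosis-Based Blind Extraction from Singular Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper counts the strict local maxima of the absolute normalized kurtosis, called stable outputs, when $n$ independent real sources are mixed by a singular matrix. First, let the matrix have rank $n-1$, and let $p$ sources have positive kurtosis and $q$ have nonpositive kurtosis. The largest possible number of stable outputs of positive kurtosis is shown to lie between $(p-1)(q+1)$ and $p(q+21)$. Its maximum over $p+q=n$ is therefore $n^2/4+O(n)$, whereas the number is at most linear if all source kurtoses are positive. Next, for rank $n-k$, mixtures with at least $\lfloor n/(k+1)\rfloor^{k+1}$ stable outputs are constructed, all of them spurious. The upper bound for rank $n-1$ needs no symmetry, randomness, or incoherence of the matrix.

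**Index Terms**—Blind extraction, kurtosis, singular matrix, spurious equilibria, stability, tensor eigenvectors.

## I. INTRODUCTION

Blind extraction recovers one source at a time from an observed mixture. A common method adjusts a linear combination of the observations until its normalized kurtosis is locally extremal. The local extrema of this criterion are thus the possible answers of the method.

Consider the instantaneous model

$$\mathbf x=A\mathbf s,\qquad y=\mathbf w^T\mathbf x=c^T\mathbf s, \tag{1}$$

where $A$ is a real $n\times n$ matrix of rank $n-k$. The sources are independent, with zero means, unit variances, and fourth cumulants (kurtoses) $\kappa_1,\dots,\kappa_n$. The vector $c=A^T\mathbf w$ ranges over the row space $V$ of $A$, and the normalized kurtosis of $y$ is

$$K(c)=\frac{\sum_l\kappa_lc_l^4}{\left(\sum_lc_l^2\right)^2}. \tag{2}$$

We regard $K$ as a function on the lines of $V$. A *positive stable output* is a strict local maximum with $K>0$, and a *negative stable output* is a strict local minimum with $K<0$. Changing the signs of all $\kappa_l$ exchanges the two kinds. A stable output is *spurious* if it is not a coordinate axis. Since only $V$ matters, the results also cover rectangular matrices of the same rank.

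For nonsingular $A$, the stable outputs are exactly the sources of nonzero kurtosis [1], [2]. Li, Wang, and Zurada [3] studied singular $A$ and showed that a source can be extracted precisely when deleting its column lowers the rank. They also warned that equilibria which are unstable in $\mathbb R^n$ may become stable within $V$. The warning suggests a quantitative question: *how many stable outputs can the loss of a single rank create?*

Stationary points on a subspace have been characterized by Regalia and Mboup [4]. Counts are available in the tensor literature, since after whitening (2) is the tensor $\sum_l\kappa_l\mathbf a_l^{\otimes4}$ of a tight frame, restricted to the sphere. The closest results concern the regular simplex tensor [5]–[7], whose local maxima are its $n$ frame directions when $n\ge4$. In our notation this is the case $k=1$ with equal positive kurtoses and null vector $(1,\dots,1)$. Ge and Ma [8] treat random components and count the maxima above a level. For arbitrary mixtures of rank $n-1$, the only earlier bound known to us is $(3^{n-1}-1)/2$, which comes from the number of complex eigenvectors [9].

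The objective of this paper is to answer the question for arbitrary mixtures. Let $M(p,q)$ be the largest number of positive stable outputs when $k=1$, exactly $p\ge1$ kurtoses are positive, and $q=n-p$. We prove

$$(p-1)(q+1)\le M(p,q)\le p(q+21). \tag{3}$$

Thus one lost rank can create quadratically many attractors, but it cannot do so if the kurtoses are all positive or all negative.

Section II reduces the case $k=1$ to scalar equations indexed by pairs of sources. Section III shows that only linearly many pairs matter. Section IV counts the solutions for each pair and proves the upper bound. Section V gives the lower bound for every $k$. Examples and concluding remarks follow in Sections VI and VII.

## II. EQUILIBRIA OF SINGLE-SOURCE EXTRACTION

Define on $V$ the energy

$$E(c)=\tfrac12\sum_lc_l^2-\tfrac14\sum_l\kappa_lc_l^4 .$$

The *index* of a critical point is the number of negative eigenvalues of its Hessian.

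**Lemma 1:** The pairs $\pm c$ of nonzero critical points of $E$ correspond bijectively to the critical lines of $K$ with $K>0$. A nondegenerate nonzero critical point gives a local maximum of $K$ if and only if its index is one, and the maximum is then strict.

*Proof:* Scale a vector with $K(c)>0$ so that $\sum\kappa_lc_l^4=\|c\|^2$. Criticality of either function then means that $\sum\kappa_lc_l^3h_l=\langle c,h\rangle$ for all $h\in V$. Every critical point of $E$ has this scaling, as $h=c$ shows. The Hessian $B$ of $E$ satisfies $B(c,h)=-2\langle c,h\rangle$, and for $h\perp c$,

$$K(c+h)=K(c)\left(1-2B(h,h)/\|c\|^2\right)+O(\|h\|^3).$$

The assertion follows. ∎

Until the end of Section IV, let $k=1$ and $V=a^\perp$. Any finite set of positive stable outputs survives a small perturbation of $(a,\kappa)$, in the sense that disjoint neighborhoods of them still contain positive local maxima. It therefore suffices to bound the number of positive local maxima for a dense set of parameters. We assume that all $a_l\ne0$, that $\kappa_l>0$ for $l\le p$, and that $\kappa_l<0$ for $l>p$.

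Set $\alpha_l=a_l^2$, $\sigma_l=\kappa_la_l^2$, and $c_l=a_lz_l$. Then

$$E=\sum_l\alpha_l\left(\tfrac12z_l^2-\tfrac14\sigma_lz_l^4\right), \tag{4}$$

and the critical points are given by

$$z_l-\sigma_lz_l^3=\mu\quad(1\le l\le n),\qquad\sum_l\alpha_lz_l=0, \tag{5}$$

where $\mu$ is a multiplier. Denote

$$d_l=1-3\sigma_lz_l^2,\qquad S=\sum_l\alpha_l/d_l .$$

Along smooth branches of the cubic equations, $S$ is the derivative of $\sum\alpha_lz_l$ with respect to $\mu$.

The Hessian is the form $\sum\alpha_ld_lh_l^2$ on the hyperplane $\sum\alpha_lh_l=0$. With respect to this form, the vector $(1/d_l)_l$ is orthogonal to the hyperplane and has value $S$. Hence, if $S$ and all $d_l$ are nonzero, the Hessian is nondegenerate and

$$\text{index}=\#\{l:d_l<0\}-\begin{cases}0,&S>0,\\1,&S<0.\end{cases} \tag{6}$$

Equations (5) describe nonlinear springs in series, and criteria of the form (6) are familiar in that setting [10].

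Put $t_l=2/(3\sqrt{3|\sigma_l|})$. We may assume that the $t_l$ are distinct, that $\alpha_1>\dots>\alpha_p$, and that every nonzero critical point has $\mu\notin\{0,\pm t_1,\dots,\pm t_p\}$ and $S\neq0$. To see this, fix $\sigma$ and vary $\alpha$. The excluded values of $\mu$ give finitely many nonzero vectors $z$, which violate the constraint for almost all $\alpha$. The other solutions of the cubics lie on finitely many smooth branches with all $z_l,d_l\ne0$. On each branch, a critical point with $S=0$ makes $\alpha_1$ a critical value of $-\sum_{l\ge2}\alpha_lz_l(\mu)/z_1(\mu)$. Sard's theorem excludes this for almost all $\alpha$.

Replacing $z$ by $-z$, take $\mu>0$. For $l\le p$ and $\mu<t_l$, the cubic has three roots $z_l^-<0<z_l^0<z_l^+$, at which respectively

$$d_l<-2,\qquad0<d_l<1,\qquad-2<d_l<0. \tag{7}$$

For $\mu>t_l$, only $z_l^-$ remains. For $l>p$ there is one real root $z_l^0>0$, and $d_l>1$.

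For distinct $i,j\le p$, define

$$G_{ji}(\mu)=\alpha_jz_j^-+\alpha_iz_i^++\sum_{l\ne i,j}\alpha_lz_l^0,\qquad0<\mu<t_*:=\min_{l\le p,\ l\ne j}t_l. \tag{8}$$

Its zeros are critical points, so they are simple. Let $\nu_{ji}$ be the number of zeros with $G_{ji}'<0$.

**Lemma 2:** The number of positive local maxima is at most $p+\sum_{j\ne i}\nu_{ji}$.

*Proof:* The constraint forces at least one root of type $z^-$. The identity $3\mu/d_l-z_l=2z_l/d_l$ gives, at any solution of (5),

$$3\mu S=2\sum_l\alpha_lz_l/d_l .$$

Thus $S>0$ unless a root of type $z^+$ occurs. By (6), index one leaves two cases.

*Case 1:* One root is $z_j^-$ and all others are of type $z^0$. For fixed $j$, the function $\sum\alpha_lz_l(\mu)$ is defined on an interval and has positive derivative at each zero. It has at most one zero, so this case gives at most $p$ maxima.

*Case 2:* The roots are as in (8), and $S=G_{ji}'<0$. ∎

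## III. ANALYSIS OF ACTIVE PAIRS

Call the ordered pair $(j,i)$ *active* if $\nu_{ji}>0$.

**Lemma 3:** There are at most $9p$ active pairs.

*Proof:* It suffices to show that each $j\ge9$ is the first member of at most one active pair. Suppose that $(j,i)$ and $(j,h)$ are active, with $i\ne h$. Let $z$ and $\tilde z$ be corresponding critical points, labeled so that $\mu\le\tilde\mu$. Then $S,\tilde S<0$. At least six indices $l\le p$ outside $\{i,j,h\}$ have $\alpha_l>\alpha_j$.

Set $m_l=1-\sigma_l(z_l^2+z_l\tilde z_l+\tilde z_l^2)$. Then

$$m_l(\tilde z_l-z_l)=\tilde\mu-\mu,\qquad2m_l=d_l+\tilde d_l+\sigma_l(\tilde z_l-z_l)^2. \tag{9}$$

We have $d_i<0<\tilde d_i$ and $\tilde z_i<z_i$, so that

$$d_i+\tilde d_i<2m_i\le0. \tag{10}$$

Also $\tilde d_h<0<d_h$ and $\tilde z_h>z_h$.

*Case 1:* $d_h+\tilde d_h\le0$. The quantity $1/d_l+1/\tilde d_l$ is nonnegative for $l=i,h$ and for $l>p$. By (7), it exceeds $-1$ for $l=j$ and exceeds $2$ for all remaining $l$. Hence $S+\tilde S>0$, a contradiction.

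*Case 2:* $d_h+\tilde d_h>0$. By (9), $m_h>0$ and $\tilde\mu>\mu$. So all $m_l$ are nonzero, and the two constraints give $\sum\alpha_l/m_l=0$. Define

$$\lambda=\frac{d_h}{d_h+\tilde d_h}>1,\qquad T_l=\frac{2\lambda^2}{d_l}+\frac{2(\lambda-1)^2}{\tilde d_l}-\frac1{m_l},$$

and put $\Lambda=\lambda^2+(\lambda-1)^2>1$. Then

$$\sum_l\alpha_lT_l=2\lambda^2S+2(\lambda-1)^2\tilde S<0. \tag{11}$$

For $l=i,h$, complete the square:

$$T_l=\left(\frac2{d_l+\tilde d_l}-\frac1{m_l}\right)+\frac{2\big(\lambda(d_l+\tilde d_l)-d_l\big)^2}{d_l\tilde d_l(d_l+\tilde d_l)}.$$

The first term is positive in both cases, by (9) and (10). The second vanishes for $h$ and is nonnegative for $i$. Thus $T_i,T_h>0$.

For $l>p$, we have $m_l\ge d_l>0$, so $T_l>0$. For $l=j$, we have $d_j,\tilde d_j<-2$ and $m_j<0$, so $T_j>-\Lambda$.

For any other $l$, put $r=\sqrt{3\sigma_l}\,z_l\in(0,1)$. Since $\sqrt{3\sigma_l}\,\tilde z_l<1$, we have $m_l\ge(1-r)(2+r)/3$. Therefore

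$$\frac2{d_l}-\frac1{m_l}\ge\frac2{1-r^2}-\frac3{(1-r)(2+r)}=\frac1{(1+r)(2+r)}\ge\frac16 .$$

It follows that $T_l\ge\frac16+2(\Lambda-1)\ge\Lambda/6$. The six indices with $\alpha_l>\alpha_j$ outweigh $\alpha_jT_j$, contradicting (11). ∎

Call $(j,i)$ *dominant* if $\alpha_j>\alpha_i$ and $\sigma_j>\sigma_i$. Only such pairs will turn out to carry many solutions, so they need a more accurate count.

**Lemma 4:** At most $p$ pairs are both active and dominant.

*Proof:* Let $U_l^0,U_l^+,U_l^-$ denote $1/|d_l|$ at the three roots. The roots sum to zero, and differentiation gives $U_l^0=U_l^++U_l^-$. Also $U_l^0>1$ and $U_l^-<1/2$, and $U_l^+$ is an increasing function of $\sigma_l\mu^2$.

Suppose that $(j,i)$ and $(h,i)$ are active and dominant, with $\alpha_h>\alpha_j$. At a zero counted by $\nu_{ji}$, the inequality $S<0$ implies

$$\alpha_iU_i^++\frac{\alpha_j}2>\alpha_hU_h^0+\sum_{l\le p,\ l\ne i,j,h}\alpha_l .$$

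Dominance gives $U_i^+<U_h^+<U_h^0$ and $\alpha_i<\alpha_h$. So every $\alpha_l$ in the last sum is less than $\alpha_j/2$. Furthermore,

$$\alpha_iU_h^0>\alpha_hU_h^0-\alpha_j/2>\alpha_hU_h^0/2,$$

which yields $\alpha_i>\alpha_j/2$. Consequently $(h,j,i)=(1,2,3)$.

Thus the index $3$ is the second member of at most two active dominant pairs, and any other index is the second member of at most one. The index $1$ is the second member of none. ∎

## IV. THE NUMBER OF STABLE OUTPUTS

Fix a pair $(j,i)$, and write $\operatorname{sc}(f)$ for the number of sign changes of a function $f$. We use Descartes' rule for Laplace transforms [11]: if $f$ is not almost everywhere zero and $\int_{\mathbb R}e^{\zeta u}f(u)\,du$ converges absolutely on an open interval of $\zeta$, then the integral has at most $\operatorname{sc}(f)$ zeros there.

Define

$$C(r)=\cosh\left(\tfrac13\operatorname{arsinh}r\right),\qquad g(r)=\sinh\left(\tfrac13\operatorname{arcosh}r\right)\quad(r\ge1),$$

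and set $g(r)=0$ for $r<1$. For $r>1$,

$$(r^2-1)g''+rg'-g/9=0. \tag{12}$$

There $g$ has a convergent expansion in the powers $r^{\pm1/3-2m}$, $m\ge0$. The coefficient of $r^{1/3}$ is positive and that of $r^{-1/3}$ is negative. By (12), the coefficient of $r^{e-2}$ is $e(e-1)/((e-2)^2-1/9)$ times that of $r^e$. So every coefficient except that of $r^{1/3}$ is negative. In particular,

$$g''<0\ \text{ and }\ g''''<0\ \text{ on }(1,\infty),\qquad g(r)/r^{1/3}\text{ is nondecreasing.} \tag{13}$$

Put $b_l=\alpha_lt_l$, $g_l(v)=g(v/t_l)$, $C_l(v)=C(v/t_l)$, and

$$R=\sum_{l\le p,\ l\ne i,j}b_lg_l-b_ig_i,\qquad D=\sum_{l>p}b_lg_l+b_iC_i-b_jC_j .$$

For $u>0$, let $\widehat R(u)=\int_0^\infty e^{-uv^2}R(v)\,dv$, and define $\widehat D$ in the same way. The next lemma separates the effects of the two kinds of sources.

**Lemma 5:** $G_{ji}$ has at most $\operatorname{sc}(\widehat R)+\operatorname{sc}(D)+1$ zeros.

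*Proof:* With $\phi=\arcsin(\mu/t_l)$, the roots for $l\le p$ are

$$z_l^0=3t_l\sin\frac\phi3,\qquad z_l^\pm=3t_l\left(\pm\frac{\sqrt3}2\cos\frac\phi3-\frac12\sin\frac\phi3\right).$$

For $l>p$, we have $z_l^0=3t_l\sinh(\frac13\operatorname{arsinh}(\mu/t_l))$. These functions are analytic in the open first quadrant, continuous on its closure, and $O(|\mu|^{1/3})$ at infinity. With $\gamma=3\sqrt3/2$, their boundary values for $v>0$ are as follows.

| Root | $\operatorname{Im}z$ at $\mu=v$ | $\operatorname{Re}z$ at $\mu=\mathrm iv$ |
|---|---|---|
| $z_l^0$, $l\le p$ | $\gamma t_lg_l(v)$ | $0$ |
| $z_l^+$ | $-\gamma t_lg_l(v)$ | $\gamma t_lC_l(v)$ |
| $z_l^-$ | $0$ | $-\gamma t_lC_l(v)$ |
| $z_l^0$, $l>p$ | $0$ | $\gamma t_lg_l(v)$ |

By reflection, $H(\zeta)=G_{ji}(\sqrt\zeta)/\sqrt\zeta$ is analytic off the cuts $(-\infty,0]$ and $[t_*^2,\infty)$. It is $O(|\zeta|^{-1/2})$ at zero and $O(|\zeta|^{-1/3})$ at infinity. On the upper sides of the cuts, its imaginary part is $\gamma R(v)/v$ at $\zeta=v^2$ and $-\gamma D(v)/v$ at $\zeta=-v^2$. For $0<\zeta<t_*^2$, Cauchy's formula gives

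$$\frac{\pi}{2\gamma}H(\zeta)=\int_{t_*}^\infty\frac{R(v)\,dv}{v^2-\zeta}+\int_0^\infty\frac{D(v)\,dv}{v^2+\zeta}=\int_{\mathbb R}e^{\zeta u}f(u)\,du,$$

where $f(u)=\widehat R(u)$ for $u>0$ and $f(u)=\widehat D(-u)$ for $u<0$. All integrals converge absolutely. Descartes' rule gives $\operatorname{sc}(\widehat D)\le\operatorname{sc}(D)$, and a second application to $f$ proves the lemma. ∎

**Lemma 6:** $\operatorname{sc}(\widehat R)\le2$.

*Proof:* Let $F(\xi)=\int_1^\infty e^{-\xi r^2}g(r)\,dr$ for $\xi>0$, so that

$$\widehat R(u)=\sum_{l\le p,\ l\ne i,j}b_lt_lF(ut_l^2)-b_it_iF(ut_i^2).$$

Put $N(\xi)=-\xi F'(\xi)/F(\xi)$. We show that $N$ is increasing and that, for each $\tau>0$, the ratio $F(\tau\xi)/F(\xi)$ is a convex function of $N(\xi)$. Then $\widehat R(u)/F(ut_i^2)$ is convex in an increasing variable, and the lemma follows.

*Step 1: $N>1/2$ and $N'>1$.* Substituting $\xi r^2=\xi+v$ gives $N=\xi+\langle v\rangle$. The mean is taken over $v>0$ with density proportional to $e^{-v}\omega(v/\xi)$, where $\omega(t)=g(\sqrt{1+t})/\sqrt{1+t}$. For $t=\sinh^2\eta$,

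$$\psi(t):=\frac{t\omega'(t)}{\omega(t)}=\frac16\cdot\frac{3+\tanh^2(\eta/3)}{1+3\tanh^2(\eta/3)}-\frac12\tanh^2\eta .$$

This decreases strictly from $1/2$ to $-1/3$. Integration by parts gives $\langle v\rangle=1+\langle\psi(v/\xi)\rangle>2/3$. Differentiation of the mean gives

$$N'=1-\xi^{-1}\operatorname{Cov}\big(v,\psi(v/\xi)\big)>1 .$$

*Step 2: $N''<0$.* Integrate (12) by parts against $e^{-\xi r^2}$. The boundary terms vanish, and

$$\xi^2F''+(2\xi+\xi^2)F'+(\xi/2+2/9)F=0.$$

Equivalently,

$$W:=\xi N'=N^2-N+\tfrac29-\xi\left(N-\tfrac12\right). \tag{14}$$

Two differentiations give $\xi N'''=(2N-3-\xi)N''+2N'(N'-1)$. Therefore

$$\left(\xi^3e^\xi F^2N''\right)'=2\xi^2e^\xi F^2N'(N'-1)>0 .$$

As $\xi\to\infty$, we have $F=O(e^{-\xi})$. Also $N''=O(\xi)$, because the moments of $r^2$ under the density $e^{-\xi r^2}g(r)/F(\xi)$ stay bounded. Hence $\xi^3e^\xi F^2N''$ increases to zero, and $N''<0$.

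*Step 3: Convexity.* Take $N$ as the independent variable. Then $\xi$ is positive, increasing, and convex, so $\xi(N-\frac12)$ is convex. By (14), $W_{NN}\le2$. Write $Y=F(\tau\xi)/F(\xi)$ and $\tilde N=N(\tau\xi)$. We have $Y_N=Y(N-\tilde N)/W(N)$ and $d\tilde N/dN=W(\tilde N)/W(N)$. Thus

$$\frac{W(N)^2}{Y}\,Y_{NN}=(\tilde N-N)^2-\left[W(\tilde N)-W(N)-W_N(N)(\tilde N-N)\right].$$

The right side is nonnegative by Taylor's theorem. ∎

**Lemma 7:** For every pair, $\operatorname{sc}(D)\le2q+5$. If the pair is not dominant, then $\operatorname{sc}(D)\le1$.

*Proof:* *Nondominant pairs.* For $r=\sinh\eta$, the quantity $rC'(r)/C(r)=\frac13\tanh\eta\tanh(\eta/3)$ increases from $0$ to $1/3$.

If $t_j>t_i$, it follows that $C_i/C_j$ increases. By (13), each $g_l/C_j$ is nondecreasing. So $D/C_j$ increases and changes sign at most once.

If $t_j<t_i$, then $\sigma_j>\sigma_i$, and nondominance means $\alpha_j<\alpha_i$. Since $tC(v/t)$ increases with $t$, we get $b_iC_i>b_jC_j$ and $D>0$.

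*Arbitrary pairs.* We use the following factorization. If a second-order linear differential operator $L$ has positive leading coefficient and annihilates a function $\chi>0$, then $L\varphi$ has the sign of $(\rho(\varphi/\chi)')'$. Here $\rho>0$ is an integrating factor independent of $\varphi$.

On $v>0$, define

$$L_1=(v^2+t_j^2)\partial^2+v\partial-\tfrac19,\qquad L_2=(v^2+t_i^2)\partial^2+5v\partial+\tfrac{35}9 .$$

The equation $(r^2+1)C''+rC'-C/9=0$, equation (12), and their second derivatives give

$$L_1C_j=0,\qquad L_1C_i=(t_j^2-t_i^2)C_i'',\qquad L_2C_i''=0,$$

and, for $v>t_l$,

$$L_1g_l=(t_j^2+t_l^2)g_l''<0,\qquad L_2g_l''=(t_i^2+t_l^2)g_l''''<0. \tag{15}$$

The operator $L_2$ also annihilates the positive function

$$\partial_v^2e^{-\eta/3}=\frac{e^{-\eta/3}\left(\frac13+\tanh\eta\right)}{3t_i^2\cosh^2\eta},\qquad v=t_i\sinh\eta .$$

List the $t_l$ with $l>p$ as $v_1<\dots<v_q$, and put $v_0=0$ and $v_{q+1}=\infty$. Let $D_m$ be obtained from $D$ by deleting the terms $g_l$ with $t_l>v_m$. It is smooth on $(v_m,\infty)$ and equals $D$ on the cell $(v_m,v_{m+1})$.

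By (15), $L_2L_1D_m\le0$ on $(v_m,\infty)$. By the factorization, $L_1D_m$ divided by a positive function is concave in an increasing variable. Hence

$$J_m=\{v>v_m:L_1D_m(v)>0\}$$

is an interval, possibly empty. The first inequality in (15) gives $J_{m+1}\subset J_m$. Call the $m$th cell exceptional if $J_m\ne\emptyset$ and $\sup J_m<v_{m+1}$. All later $J_{m'}$ are then empty, so at most one cell is exceptional.

Now factor $L_1$ with $\chi=C_j$, and let $\Omega=\rho(D/C_j)'$. In the $m$th cell, $\Omega'>0$ exactly on $J_m$. In a nonexceptional cell, $\Omega$ is therefore first nonincreasing and then increasing, and $\{\Omega<0\}$ is an interval or empty. In an exceptional cell this set has at most two components.

So the continuous function $D/C_j$ decreases strictly on at most $q+2$ intervals and is nondecreasing in the remaining gaps. It passes from positive to negative values at most $q+2$ times. Hence $\operatorname{sc}(D)\le2q+5$. ∎

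**Theorem 1:** Let $A$ have rank $n-1$, let exactly $p$ sources have positive kurtosis, and put $q=n-p$. Then there are at most $p(q+21)$ positive stable outputs.

*Proof:* Make the reductions of Section II. By Lemmas 5–7, $G_{ji}$ has at most $2q+8$ zeros, and at most four if $(j,i)$ is not dominant. The zeros are simple, so the derivatives at them alternate in sign. Hence $\nu_{ji}\le q+4$ for all pairs, and $\nu_{ji}\le2$ for nondominant pairs. Lemmas 2–4 bound the total by

$$p+2\cdot9p+(q+2)p=p(q+21).\qquad∎$$

## V. MIXTURES WITH MANY STABLE OUTPUTS

The lower bound is built from blocks. A block is a group of sources that can meet a fixed linear constraint in many locally optimal ways.

**Lemma 8:** For every $m\ge0$, there exist $\alpha_0,\dots,\alpha_m>0$, $\sigma_0>0$, $\sigma_1,\dots,\sigma_m<0$, and $\beta>0$ such that the energy (4) in the variables $z_0,\dots,z_m$ has at least $m+1$ nondegenerate local minima on $\sum\alpha_lz_l=-\beta$.

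*Proof:* For $m=0$ the constraint set is a point. Let $m\ge1$ and $\alpha_0=\sigma_0=1$. Take for $z_0(\mu)$ the branch of $z-z^3=\mu$ with $z_0(0)=-1$. It is smooth for $\mu>-2/(3\sqrt3)$, and

$$z_0=-1-\tfrac12\mu+\tfrac38\mu^2+O(\mu^3).$$

For $l\ge1$, let $z_l(\mu)$ be the real root of $z-\sigma_lz^3=\mu$. Put $G=1+\sum_{l=0}^m\alpha_lz_l$. Whenever $\alpha_1+\dots+\alpha_m=\frac12$,

$$G(\mu)=\tfrac38\mu^2+O(\mu^3). \tag{16}$$

Keeping this normalization, we construct parameters for which $G$ has the signs $+,-,\dots,+,-$ at $2m$ increasing positive points. For $m=1$, take $\sigma_1=-1$. Then (16) holds near zero, while $G\sim-\frac12\mu^{1/3}$ at infinity.

To pass from $m$ to $m+1$, decrease $\alpha_1$ by a small $\delta>0$, and set $\alpha_{m+1}=\delta$ and $\sigma_{m+1}=-4/\delta^2$. The new function is

$$\tilde G=G+\delta(z_{m+1}-z_1).$$

Since $|\tilde G-G|\le\delta\mu$ for $\mu>0$, the old signs persist. Since $z_{m+1}(\delta)=\delta/2$,

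$$\tilde G(\delta)=\tfrac38\delta^2-\tfrac12\delta^2+O(\delta^3)<0.$$

By (16), $\tilde G$ is positive at some still smaller positive point. This completes the induction.

Finally, decrease $\alpha_1$ slightly. The $2m$ signs persist, and now $G(0)=0$ and $G'(0)<0$. So $G$ passes from positive to negative values in $m+1$ disjoint intervals. Choose $\beta$ close to $1$ such that $1-\beta$ is a regular value of $G$. Each interval then contains a solution of $\sum\alpha_lz_l=-\beta$ with $S=G'<0$. Only $d_0$ is negative, so (6), which also holds on affine hyperplanes, gives index zero. ∎

**Theorem 2:** Let $k\ge1$ and $n=n_0+n_1+\dots+n_k$, with positive integers $n_a$. There exist a matrix of rank $n-k$ and independent sources, $n_0+k$ of positive kurtosis and the rest of negative kurtosis, with at least

$$n_0n_1\cdots n_k$$

positive stable outputs. All of them are spurious. They persist under small changes of the kurtoses and small rank-preserving changes of the matrix.

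*Proof:* For $a=1,\dots,k$, take from Lemma 8 a block $B_a$ of $n_a$ sources, with constant $\beta_a$. In these blocks set $c_l=\sqrt{\alpha_l}\,z_l$ and $\kappa_l=\sigma_l/\alpha_l$. Add a set $B_0$ of $n_0$ sources with kurtosis $\varepsilon^2$. Define $V$ by the $k$ independent equations

$$\sum_{l\in B_a}\sqrt{\alpha_l}\,c_l+\varepsilon\beta_a\sum_{l\in B_0}c_l=0,\qquad a=1,\dots,k, \tag{17}$$

and let $A$ be the orthogonal projector onto $V$. Every coordinate occurs in (17), so $V$ contains no coordinate axis.

For $l\in B_0$, put $u_l=\varepsilon c_l$, and let $\theta=\sum u_l$. Then

$$E=\varepsilon^{-2}\sum_{l\in B_0}\left(\tfrac12u_l^2-\tfrac14u_l^4\right)+\sum_{a=1}^kE_a,$$

where $E_a$ is the energy of block $a$, subject to $\sum_{B_a}\alpha_lz_l=-\beta_a\theta$.

Choose one of the $n_a$ minima in each block at $\theta=1$. By the implicit function theorem, these minima continue smoothly and nondegenerately for $\theta$ near $1$. Their total energy $\Phi(\theta)$ does not depend on $\varepsilon$. After the block variables are eliminated in this way, $\varepsilon^2E$ becomes

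$$\sum_{l\in B_0}\left(\tfrac12u_l^2-\tfrac14u_l^4\right)+\varepsilon^2\Phi\Big(\sum u_l\Big).$$

At $\varepsilon=0$, each of the $n_0$ unit coordinate vectors is a critical point with Hessian eigenvalues $-2,1,\dots,1$. It continues to a nondegenerate critical point of index one for small $\varepsilon$. The eliminated variables have a positive definite Hessian, so by the Schur complement the critical point of $E$ is also nondegenerate of index one.

This gives $n_0n_1\cdots n_k$ distinct critical points. No two are opposite, since all have $\theta$ near $1$. Lemma 1 gives the stable outputs, and nondegeneracy gives their persistence.

To realize the kurtoses, multiply them all by a small positive constant, which does not move the stable outputs. Any $\kappa>-2$ is the kurtosis of a symmetric unit-variance law on $\{0,\pm\sqrt{\kappa+3}\}$. ∎

Nearly equal parts give at least $\lfloor n/(k+1)\rfloor^{k+1}$ stable outputs. For $k=1$ and $p\ge2$, the choice $n_0=p-1$, $n_1=q+1$ gives the lower bound in (3), which is trivial for $p=1$. Together with Theorem 1, this yields the following.

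**Corollary 1:** Over all mixtures of $n\ge2$ sources with rank $n-1$, the largest number of stable outputs of a given sign lies between $\lfloor n^2/4\rfloor$ and $(n+21)^2/4$. If the source kurtoses are all positive or all negative, such a mixture has at most $21n$ stable outputs in total.

## VI. EXAMPLES

*Example 1:* Let $a=(1,\dots,1)$ with $n\ge4$, and let all kurtoses equal $1$. This regular simplex mixture has $n$ stable outputs [5], [7]. The linear order in Corollary 1 is therefore attained.

*Example 2:* Consider the block

$$\alpha=(1,\ 0.4799,\ 0.02),\qquad\sigma=(1,\ -1,\ -10^4).$$

The function $G$ of Lemma 8 has $G(0)=0$ and $G'(0)=-10^{-4}$. Solving the three cubics gives the following rounded values.

| $\mu$ | $0.001$ | $0.02$ | $0.5$ | $6$ |
|---|---|---|---|---|
| $G(\mu)$ | $8\times10^{-8}$ | $-6\times10^{-5}$ | $0.013$ | $-0.21$ |

Thus $G$ has three downward crossings. Add two sources as in (17), with a suitable $\beta$ near $1$ and a small $\varepsilon$. The resulting rank-four mixture of five sources has at least six positive stable outputs. Every nonsingular mixture of the same sources has three.

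## VII. CONCLUDING REMARKS

We have quantified the loss of reliability anticipated in [3]. With one lost rank, the largest number of positive stable outputs of the kurtosis criterion is $pq+O(p+q)$. The quadratic term comes from the interaction of sources of opposite kurtosis signs.

The results concern the exact criterion (2) in the worst case. The mixtures of Theorem 2 use widely separated scales, and their stable outputs cluster near the axes of the sources in $B_0$. No claim is made about typical mixtures or the sizes of basins of attraction.

Three questions remain open. The constant $21$ has not been optimized, and we do not know whether $n$ is the exact bound for rank $n-1$ with kurtoses of one sign. For the outputs of both signs together, our bounds at rank $n-1$ are $\lfloor n^2/4\rfloor$ and $n^2/2+21n$, which leave the leading constant undetermined. For $k\ge2$, we have no upper bound matching the order $n^{k+1}$ of Theorem 2.

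## REFERENCES

[1] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: A deflation approach," *Signal Processing*, vol. 45, 1995.

[2] R. Thawonmas, A. Cichocki, and S. Amari, "A cascade neural network for blind signal extraction without spurious equilibria," *IEICE Trans. Fundamentals*, vol. E81-A, 1998.

[3] Y. Li, J. Wang, and J. M. Zurada, "Blind extraction of singularly mixed source signals," *IEEE Trans. Neural Networks*, vol. 11, 2000.

[4] P. A. Regalia and M. Mboup, "Properties of some blind equalization criteria in noisy multiuser environments," *IEEE Trans. Signal Processing*, vol. 49, 2001.

[5] T. Muller, E. Robeva, and K. Usevich, "Robust eigenvectors of symmetric tensors," *SIAM J. Matrix Anal. Appl.*, vol. 43, pp. 1784–1805, 2022.

[6] A. Czaplinski, T. Raasch, and J. Steinberg, "Real eigenstructure of regular simplex tensors," arXiv:2203.01865, 2022.

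[7] L. Wang, X. Geng, and L. Zhang, "Robust eigenvectors of regular simplex tensors: Conjecture proof," arXiv:2303.13847, 2023; and the companion paper "Locally optimal eigenvectors of regular simplex tensors," arXiv:2303.00274, 2023.

[8] R. Ge and T. Ma, "On the optimization landscape of tensor decompositions," arXiv:1706.05598, 2017.

[9] D. Cartwright and B. Sturmfels, "The number of eigenvalues of a tensor," *Linear Algebra Appl.*, vol. 438, 2013.

[10] G. Puglisi and L. Truskinovsky, "Mechanics of a discrete chain with bi-stable elements," *J. Mech. Phys. Solids*, vol. 48, 2000.

[11] S. Karlin, *Total Positivity*, vol. I. Stanford, CA: Stanford Univ. Press, 1968.
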